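# TIGHT TRADE-OFFS BETWEEN TREE SIZE AND BOUND QUALITY FOR CHANCE-CONSTRAINED RESOURCE PLANNING WITH INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lodi, Malaguti, Monaci, Nannicini, and Paronuzzi solve chance-constrained problems with integer recourse by convexifying one scenario at a time and branching on the first-stage variables. For their two resource planning models, we study the worst-case ratio between the optimum and the best bound that such a scheme can prove with $S$ leaves. Let there be $n$ resources and $h$ scenarios, and put $\Lambda=n/(1+\ln S)$. For the binary model and $2\le h\le\Lambda$, the ratio is $\Theta(\ln\Lambda\cdot\ln(1+h/\ln\Lambda))$, with leading constant 1 in two asymptotic regimes. Branching on single variables attains this order, and arbitrary convex subdivisions of the first-stage space do no better. For fixed $h\ge2$, improving the trivial factor $h$ by a constant can require $2^{\Omega(n)}$ leaves. In terms of the number $m$ of customer types alone, the ratio is $\Theta(\log^2m)$ for every $S\le e^{\sqrt m}$. For the general-integer model, it is $(1+o(1))\ln h$ when $h\to\infty$ and $h^4\le\Lambda$. Finally, an extended formulation of the binary model with continuous recourse achieves $O(\log h)$ without spatial branching.

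**Key words.** Chance constraints; Integer recourse; Spatial branching; Lower bounds; Duality gap

**AMS subject classifications.** 90C15, 90C11, 90C57, 68Q17

## 1. Introduction.

We consider two-stage chance-constrained problems with $h$ scenarios,

$$v^*=\min\Big\{cx:\ \sum_{k:\,x\in C_k}p_k\ge1-\alpha,\ x\in\mathbb R^n_+\Big\},\tag{CCP}$$

where $p_k>0$ is the probability of scenario $k$, and $C_k$ is the set of first-stage decisions that admit an integer recourse action in that scenario.

Lodi et al. [11] extend the branch-and-cut method of Luedtke [12] to this setting. Their algorithm separates the master solution from the convex hull of each $C_k$, and branches on a component of $x$ when no cut exists. Their analysis concerns finite convergence under a positive tolerance. They test the algorithm on two resource planning models, INT and BIN, where convexification alone leaves average gaps of at most $0.06\%$ and $0.69\%$. Among their enhancements, the spatial branching rule matters most. This raises two questions: how large can the gap be on these models, and how much of it can a better branching rule remove?

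The closest earlier result is due to Dey, Molinaro, and Wang [6, Corollary 23]. For general two-stage covering problems, they show that single-scenario cuts give a bound within a factor $h$ of the optimum, and that this factor is tight. They do not consider branching. Lower bounds for trees with general integer disjunctions are given in [4, 5, 8]; these concern linear programming bounds and proofs of infeasibility or exact optimality. Scenario convex hulls also give the bound of dual decomposition [1], whose trees have quasi-polynomial size on a class of random packing problems [7]. Its gap can be closed by using nonlinear functions of the first-stage variables [3, 15]. We know of no earlier tight relation between the gap and the tree size for these schemes.

In this paper we prove such a relation. Put $\Lambda=n/(1+\ln S)$. For BIN with $2\le h\le\Lambda$, the best bound obtainable with $S$ leaves is, in the worst case, below the optimum by a factor of order

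$$\ln\Lambda\cdot\ln\Big(1+\frac h{\ln\Lambda}\Big).$$

The leading constant is 1 if $\Lambda\to\infty$, $h=\Lambda^{o(1)}$, and $h/\ln\Lambda$ tends to $0$ or to $\infty$. The upper bound holds for every $\alpha$ and uses a tree that branches on single variables. The lower bound holds already for $\alpha=0$, on instances of polynomial size. It allows arbitrary convex regions at the leaves and exact scenario hulls within each region. For example, with $h=\lceil n^{1/4}\rceil$ scenarios, the worst-case gap is $\Theta(\log^2n)$ at the root and still $\Theta(\log^2n)$ after $e^{\sqrt n}$ leaves.

The main ingredient is a construction that makes a root gap survive branching. We connect many copies of an instance through one expensive shared resource, and show that a convex set missing one scenario contains very few points of a certain random family. Counting the points in each leaf is a familiar strategy, see [5]. Here the count comes from a coupling with the fractional solution and from concentration of measure.

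Section 2 defines the models and the class of schemes. Section 3 proves the trade-off. Section 4 treats arbitrarily many scenarios, the model INT, and an extended formulation to which the lower bound does not apply. Section 5 lists open questions.

## 2. Decomposition schemes for (CCP).

### 2.1. Resource planning models.

There are $n$ resources with unit costs $c_i>0$, and $m$ customer types, called customers for short. Resource $i$ serves customer $j$ at rate $\mu_{ij}\ge0$ and is *eligible* for $j$ if $\mu_{ij}>0$. Every customer has an eligible resource. Customer $j$ has demand $\lambda_{jk}\ge0$ in scenario $k$ and is *active* there if $\lambda_{jk}>0$. Recourse variables $y_{ij}$ exist only for active customers and eligible resources.

Put $a_{ijk}=\lceil\lambda_{jk}/\mu_{ij}\rceil$. In the two models of [11, Section 4.1], $C_k$ is the set of $x\ge0$ for which there is a $y$ satisfying, respectively,

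$$\sum_i y_{ij}=1\ \ \forall j,\qquad\sum_j a_{ijk}y_{ij}\le x_i\ \ \forall i,\qquad y_{ij}\in\{0,1\},\tag{BIN}$$

$$\sum_i\mu_{ij}y_{ij}\ge\lambda_{jk}\ \ \forall j,\qquad\sum_j y_{ij}\le x_i\ \ \forall i,\qquad y_{ij}\in\mathbb Z_+.\tag{INT}$$

In both models $C_k$ is closed, and its points stay feasible when their coordinates are increased or rounded down to integers. We assume $v^*>0$.

### 2.2. Covers and their bounds.

For a convex set $B\subseteq\mathbb R^n_+$, exact convexification of each scenario within $B$ gives the bound

$$L(B)=\inf\Big\{cx:\ x\in B,\ \sum_{k:\,x\in\operatorname{Conv}(C_k\cap B)}p_k\ge1-\alpha\Big\}.$$

The chance constraint is enforced exactly in this definition. The root bound $L_0=L(\mathbb R^n_+)$ is the one examined in [11, Section 4.5].

A *cover* is a finite family $\mathcal B$ of convex subsets of $\mathbb R^n_+$, called *cells*, whose union contains $\mathbb Z^n_+$. Its bound is $L(\mathcal B)=\min_{B\in\mathcal B}L(B)$. We have

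$$L_0\le L(\mathcal B)\le v^*\le hL_0.\tag{2.1}$$

The middle inequality holds because (CCP) has an integer optimal solution. For the last one, if $\hat x\in\operatorname{Conv}(C_k)$, then $C_k$ has a point of cost at most $c\hat x$. The sum of these points over the selected scenarios is feasible.

The leaves of a spatial branching tree form a cover. So do the leaves of a tree that branches on arbitrary hyperplanes, or on integer disjunctions in $x$ with any number of terms. All cuts valid for one scenario within the branching region are included in $L(B)$ at no charge. When $\alpha=0$, a scheme may also impose such a cut in the subproblems of the other scenarios. The region cut off then counts as one more cell, with bound $+\infty$.

Define

$$G^{\rm conv}(n,h,S)=\sup_{\text{instances}}\ \inf_{|\mathcal B|\le S}\ \frac{v^*}{L(\mathcal B)},$$

where the supremum is over instances of BIN with at most $n$ resources and at most $h$ scenarios. Define $G^{\rm box}(n,h,S)$ in the same way, allowing only the leaves of binary trees with branchings $x_i\le\beta$ or $x_i\ge\beta$. Then $1\le G^{\rm conv}\le G^{\rm box}\le h$. Throughout,

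$$\Lambda=\frac n{1+\ln S},\qquad\ell=\ln\Lambda,\qquad F=\ell\ln\Big(1+\frac h\ell\Big).$$

## 3. The worst-case gap for BIN.

We first build instances with a large root gap, then make the gap survive branching, and finally prove a matching rounding result.

### 3.1. Instances with a large root gap.

Consider $M$ resources of unit cost and two scenarios. In the first, each resource has its own customer with demand 1. In the second, one customer with demand $M$ may use any resource. The all-ones vector lies in both convex hulls and costs $M$, while the optimum is $2M-1$. We repeat this effect at many demand sizes, and add a hitting set gap at each size.

Call an instance of BIN *regular*, with parameter $s$, if:

1. $\alpha=0$, all costs equal 1, and all rates belong to $\{0,1\}$;
2. in each scenario, the sets $A_j$ of eligible resources of the active customers are pairwise disjoint;
3. the demand of an active customer $j$ is $\lambda_j=|A_j|/s$, and this is an integer.

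If there are $M$ resources, we call $V=M/s$ the *volume*. Assigning each customer to a uniformly random eligible resource shows that $(1/s,\dots,1/s)$ lies in every $\operatorname{Conv}(C_k)$. Thus $L_0\le V$.

The next lemma is the standard random construction of a hitting set gap. We include it because we need a small ground set.

**LEMMA 3.1.** *For every integer $N\ge1$, there are $N$ subsets, not necessarily distinct, of a common size $s$ in a ground set of size $w\le(1+\ln N)^4$, such that $s$ divides $w$ and every set meeting all of them has at least $g_Nw/s$ elements. Here $g_N\ge1$, and $g_N=\ln N-5\ln\ln N$ for all large $N$.*

*Proof.* For $N$ below an absolute constant, take $w=s=g_N=1$. Otherwise let $d=\lceil\ln N\rceil$, $w=d^4$, $s=d^3$, and $t=\lfloor dg_N\rfloor\le d^2$. Choose the $N$ subsets independently and uniformly. One of them misses a fixed set of size $t$ with probability

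$$\prod_{i=0}^{t-1}\Big(1-\frac s{w-i}\Big)\ge\exp\Big(-\frac{ts}{w-t-s}\Big)\ge e^{-t/(d-2)}\ge e^{-g_N-3}=\frac{(\ln N)^5}{e^3N}.$$

Hence some set of size $t$ meets all $N$ subsets with probability at most $2^w\exp(-e^{-3}(\ln N)^5)$. This is less than 1 for large $N$. ∎

**PROPOSITION 3.2.** *Let $q\ge2$, $N\ge1$, and $0=b_0<b_1<\dots<b_T$ be integers. There is a regular instance with $TN$ scenarios, positive demands in $\{b_1,\dots,b_T\}$, and $M\le q(1+\ln N)^4b_T$ resources, whose volume $V$ is a multiple of $q$ and whose optimum satisfies*

$$v_0\ge\Big(1-\frac1q\Big)g_NV\sum_{t=1}^T\Big(1-\frac{b_{t-1}}{b_t}\Big).$$

*Proof.* Take the set system of Lemma 3.1 and put $M=qwb_T$. For each $t$, form $\lfloor M/(wb_t)\rfloor$ disjoint groups of resources. Each group consists of $w$ bundles of $b_t$ resources, indexed by the ground set.

For each $t$ and each set $A$ of the system, create a scenario with one active customer per group. This customer has demand $b_t$ and may use the $sb_t$ resources in the bundles indexed by $A$. The instance is regular, and $V=qb_Tw/s$.

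Let $x$ be feasible. In each group formed for $t$, the bundles containing a resource with $x_i\ge b_t$ must meet every set of the system. Since $M/(wb_t)\ge q$,

$$|\{i:x_i\ge b_t\}|\ge\frac{g_Nw}s\Big\lfloor\frac M{wb_t}\Big\rfloor\ge\Big(1-\frac1q\Big)\frac{g_NV}{b_t}.$$

The claim follows from $\sum_ix_i\ge\sum_t(b_t-b_{t-1})\,|\{i:x_i\ge b_t\}|$. ∎

### 3.2. Making the gap survive branching.

Fix a regular instance $I$ with $M$ resources, $h$ scenarios, optimum $v_0$, and volume $V$ divisible by an integer $q\ge2$. Put $\delta=1/q$.

The instance $I^r$ consists of $r$ disjoint copies of $I$ and one *overflow resource*, indexed by 0. Scenario $k$ of $I^r$ applies scenario $k$ of $I$ to every copy. The overflow resource has unit cost $h$ and serves every customer at rate 1. Thus $I^r$ has $rM+1$ resources and $h$ scenarios. In this subsection, $C_k$ refers to $I^r$.

Define a random integer *test point* $\xi$ as follows. Independently in each copy, choose one resource uniformly, give it level $W=(1+\delta)V$, and give the others level 0. Set $\xi_0=\lfloor\delta rV/h\rfloor$. Every test point satisfies

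$$c\xi\le(1+2\delta)rV.\tag{3.1}$$

We use McDiarmid's inequality [13]: if $f$ is a function of $r$ independent random variables, and changing one variable changes $f$ by at most $\Delta$, then $\Pr(f\le\mathbb Ef-t)\le\exp(-2t^2/(r\Delta^2))$ for $t\ge0$.

**PROPOSITION 3.3.** *If $D$ is convex and $D\cap C_k=\emptyset$ for some $k$, then*

$$\Pr(\xi\in D)\le\exp\Big(-\frac{r}{8q^4h^2}\Big).$$

*Proof.* Let $P\subseteq D$ be the convex hull of the test points in $D$; we may assume that it is nonempty. The function $f(x)=\min_{z\in P}\|x-z\|_1$ is convex.

We compare $\xi$ with a second random point $\eta$. For each customer $j$ active in scenario $k$, choose $i(j)\in A_j$ independently and uniformly. Set $\eta_{i(j)}=(1+\delta)\lambda_j$, and set the other coordinates in $A_j$ to zero. Set $\eta_0=\xi_0$, and give all remaining coordinates the value $(1+\delta)/s$. By regularity, the coordinates of $\eta$ in each copy sum to exactly $W$, and $\mathbb E\eta_i=W/M$ for every $i\ne0$.

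Given $\eta$, choose one resource independently in each copy, taking $i$ with probability $\eta_i/W$, and give it level $W$. Unconditionally, these choices are uniform, and they are independent across copies. They therefore generate $\xi$, in such a way that $\mathbb E[\xi\mid\eta]=\eta$. By Jensen's inequality,

$$\mathbb Ef(\xi)\ge\mathbb Ef(\eta).$$

Now fix $\eta$ and $z\in P$. Call an active customer *short* if $z_{i(j)}<\lambda_j$. The other active customers can be assigned to the distinct resources $i(j)$. Since $z\notin C_k$, the short customers cannot all fit on the overflow resource. Their total demand is thus an integer larger than $z_0=\lfloor\delta rV/h\rfloor$, so it exceeds $\delta rV/h$. Each short customer contributes at least $\delta\lambda_j$ to $\|\eta-z\|_1$. Hence $f(\eta)\ge\delta^2rV/h$ for every $\eta$, and consequently $\mathbb Ef(\xi)\ge\delta^2rV/h$.

Changing the choice in one copy changes $f(\xi)$ by at most $2W\le4V$. McDiarmid's inequality gives

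$$\Pr(\xi\in D)\le\Pr(f(\xi)=0)\le\exp\Big(-\frac{2(\delta^2rV/h)^2}{16rV^2}\Big)=\exp\Big(-\frac{\delta^4r}{8h^2}\Big).\qquad∎$$

A cell may have a large bound even though it meets every $C_k$. A separation argument reduces this case to the previous one.

**THEOREM 3.4.** *The optimum of $I^r$ is $rv_0$. Every cover with $L(\mathcal B)>(1+2/q)rV$ has at least*

$$\frac1h\exp\Big(\frac r{8q^4h^2}\Big)$$

*cells.*

*Proof.* Let $x$ be feasible for $I^r$. In each scenario, move every customer served by the overflow resource to another eligible resource, and increase that resource by the customer's demand. This costs at most $x_0$ per scenario, while setting $x_0$ to zero saves $hx_0$. Some optimal solution therefore has $x_0=0$, and the optimum is $rv_0$.

Let $B$ be a cell with $L(B)>(1+2\delta)rV$, and let $P$ be the convex hull of its test points. The sets $Q_k=\operatorname{Conv}(C_k\cap P)$ are compact. By (3.1), they have no common point.

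We claim that $P$ is the union of at most $h$ convex sets, each disjoint from some $C_k$. This is clear if some $Q_k$ is empty. Otherwise, strictly separate $Q_1\times\dots\times Q_h$ from the subspace $\{(x,\dots,x)\}$. We obtain vectors $\pi_k$ such that

$$\sum_k\pi_k=0,\qquad\sum_k\beta_k>0,\qquad\text{where }\beta_k=\min_{x\in Q_k}\pi_kx.$$

Every $x$ satisfies $\pi_kx<\beta_k$ for some $k$. The convex sets $\{x\in P:\pi_kx<\beta_k\}$ therefore cover $P$, and the $k$-th is disjoint from $C_k$. This proves the claim.

By Proposition 3.3, $\Pr(\xi\in B)\le h\exp(-r/(8q^4h^2))$. Every test point is integer and so belongs to a cell. The bound follows. ∎

**COROLLARY 3.5.** *Fix $h\ge2$ and $1\le\rho<h$. For all large $n$, there is an instance of BIN with $\alpha=0$, $h$ scenarios, at most $n$ resources, and at most $hn$ customers, on which every cover with $L(\mathcal B)\ge v^*/\rho$ has $2^{\Omega(n)}$ cells. Its costs and demands are integers bounded independently of $n$.*

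*Proof.* Apply Proposition 3.2 with $N=1$, $T=h$, and $b_t=q^t$. Then $v_0\ge(1-1/q)^2hV$, which exceeds $\rho(1+2/q)V$ for a large constant $q$. Apply Theorem 3.4 with $r=\lfloor(n-1)/M\rfloor$. ∎

*Remark 3.6.* The tolerance in [11] does not avoid this bound. Loads are integers, so if $x\ge0$ is within distance $\epsilon<1$ of $C_k$, then $x/(1-\epsilon)\in C_k$. Every incumbent therefore costs at least $(1-\epsilon)v^*$, and at termination the leaves form a cover with at least this bound. For any fixed $\epsilon<1/2$, Algorithm 2.1 of [11] thus needs $2^{\Omega(n)}$ nodes on instances with two scenarios, whatever its branching rule. The argument is unchanged if we impose $x\in[0,2n]^n$, since this box contains the test points and an optimal solution.

*Remark 3.7.* The lower bounds extend to any prescribed $\alpha\in(0,1)$ with one more scenario. Give it probability $\alpha$ and make it more expensive to satisfy than $rv_0$. The optimum is unchanged, and no bound $L(B)$ increases. If a tree also branches on scenario indicators, apply Theorem 3.4 to the leaves compatible with discarding only the new scenario.

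### 3.3. Rounding a point of the scenario hulls.

We use the rounding theorem for unrelated machines of Lenstra, Shmoys, and Tardos [10]; see also [14]:

**(R)** *Suppose that $y\ge0$, that $\sum_iy_{ij}\ge1$ for every job $j$, and that $\sum_ja_{ij}y_{ij}\le t_i$ for every machine $i$. Then the jobs can be assigned along pairs with $y_{ij}>0$ so that machine $i$ has load at most $t_i+\max\{a_{ij}:y_{ij}>0\}$.*

In the upper bounds of Sections 3.3, 3.4, and 4.1, we measure capacity in units of cost. That is, we multiply $x_i$ and $a_{ijk}$ by $c_i$, and then take $c_i=1$.

If $\hat x\in\operatorname{Conv}(C_k\cap B)$, averaging the corresponding assignments gives a *fractional assignment* $y^k\ge0$ with

$$\sum_iy^k_{ij}=1,\qquad\sum_ja_{ijk}y^k_{ij}\le\hat x_i.\tag{3.2}$$

Moreover, $y^k_{ij}>0$ implies $a_{ijk}\le\sup_{x\in B}x_i$. This is the only effect of branching that we use.

Our rounding buys random capacities with a tail proportional to $1/a$. Similar random scalings are used in network design, see, e.g., [2].

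**PROPOSITION 3.8.** *Let $v=\sum_i\hat x_i>0$, $0<\delta<1/2$, and $\tau,\theta>0$. Let $K$ be a set of scenarios. Suppose that each $k\in K$ has a fractional assignment (3.2) in which every customer puts mass at most $\delta$ on pairs with $a_{ijk}>\hat x_i+\tau$. Then $\bigcap_{k\in K}C_k$ contains a point of cost at most*

$$v\Big[1+\frac1\delta+\theta\Big(1+\ln\Big(1+\frac{n\tau}v\Big)\Big)+he^{-(1-2\delta)\theta}\Big].$$

*Proof.* Resources with $\hat x_i=0$ carry no mass and may be ignored. In scenario $k$, call a pair $(i,j)$ *small* if $a_{ijk}\le\hat x_i$, and *medium* if $\hat x_i<a_{ijk}\le\hat x_i+\tau$. We buy capacity in three parts and add them.

The first part is $(1+1/\delta)\hat x$. Apply (R) to $y^k/\delta$ restricted to the small pairs. This shows that the first part serves all customers with mass at least $\delta$ on small pairs. Every other customer has mass at least $1-2\delta$ on medium pairs.

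The second part consists of random *slots*, shared by all scenarios. On each resource $i$, take an independent Poisson process of slots with sizes in $[\hat x_i,\hat x_i+\tau]$. Choose its intensity so that, for $a$ in this interval, the expected number of slots of size at least $a$ is $\theta\hat x_i/a$. (The intensity has an atom at the right endpoint.) By integration and concavity, the expected total size is

$$\theta\sum_i\hat x_i\Big(1+\ln\Big(1+\frac\tau{\hat x_i}\Big)\Big)\le\theta v\Big(1+\ln\Big(1+\frac{n\tau}v\Big)\Big).$$

In scenario $k$, offer each slot on resource $i$ independently to at most one customer, choosing $j$ with probability $a_{ijk}y^k_{ij}/\hat x_i$. These probabilities sum to at most 1 by (3.2). For a medium pair $(i,j)$, the number of slots on $i$ that are offered to $j$ and large enough for it is Poisson with mean $\theta y^k_{ij}$. A customer not served by the first part therefore receives no suitable slot with probability at most $e^{-(1-2\delta)\theta}$.

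The third part serves each remaining customer of each scenario separately, on its cheapest resource. By (3.2), $\sum_j\min_ia_{ijk}\le v$, so this part has expected cost at most $hve^{-(1-2\delta)\theta}$. Some outcome has total cost no larger than the expectation. ∎

### 3.4. The trade-off.

We can now combine the two sides.

**THEOREM 3.9.** *Let $G$ be either $G^{\rm conv}(n,h,S)$ or $G^{\rm box}(n,h,S)$.*

*(i) If $2\le h\le\Lambda$, then $G=\Theta(F)$, with absolute constants.*

*(ii) If $\Lambda\to\infty$, $h=\Lambda^{o(1)}$, and $h/\ell$ tends to $0$ or to $\infty$, then $G=(1+o(1))F$.*

*Proof.* If $\Lambda$ is bounded, (i) follows from $1\le G\le h\le\Lambda$. We therefore assume that $\Lambda$ is large.

*Lower bounds.* Choose parameters for Proposition 3.2 such that

$$TN\le h,\qquad16q^5(TN)^3(1+\ln N)^4b_T\le\Lambda.\tag{3.3}$$

Put $h_0=TN$ and $r=\lfloor(n-1)/M\rfloor$. Since $n\ge\Lambda\ge2M$, we have $r\ge n/(2M)$, and so

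$$\frac r{8q^4h_0^2}\ge\frac{h_0n}\Lambda=h_0(1+\ln S)>\ln(h_0S).$$

By Theorem 3.4, every cover of $I^r$ with at most $S$ cells has bound at most $(1+2/q)rV$. Hence

$$G^{\rm conv}\ge\frac{q-1}{q+2}\,g_N\sum_{t=1}^T\Big(1-\frac{b_{t-1}}{b_t}\Big).\tag{3.4}$$

For (i), let $h'=\min\{h,\lfloor\Lambda^{1/8}\rfloor\}$ and take

$$q=2,\qquad b_t=2^t,\qquad T=\min\{h',\lfloor\ell/2\rfloor\},\qquad N=\lfloor h'/T\rfloor.$$

Then $(TN)^3b_T\le\Lambda^{7/8}$, so (3.3) holds, and (3.4) is $\Omega(T\ln(2+N))$. If $h\le\ell/2$, then $T=h\ge F$. Otherwise $T=\lfloor\ell/2\rfloor$ and

$$\ln(2+N)\ge\ln(1+h'/\ell)=\Omega(\ln(1+h/\ell)),$$

because $h\le\Lambda$. In both cases $G^{\rm conv}=\Omega(F)$.

For (ii), fix $q$. If $h/\ell\to0$, take $N=1$, $T=h$, and $b_t=q^t$. Then $b_T=\Lambda^{o(1)}$, so (3.3) holds eventually. The sum in (3.4) is at least $(1-1/q)h$, and $h=(1+o(1))F$.

If $h/\ell\to\infty$, take

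$$T=\lfloor(q-1)\ell\rfloor,\qquad N=\lfloor h/T\rfloor,\qquad b_1=q^2,\qquad b_t=\lceil(1+1/q)b_{t-1}\rceil\quad(t\ge2).$$

For $t\ge2$ we have $b_t/b_{t-1}\le1+(q+1)/q^2$. Thus $b_T\le q^2\Lambda^{1-1/q^2}$, and (3.3) holds eventually. The sum in (3.4) is at least $T/(q+1)$, and $g_N=(1+o(1))\ln(1+h/\ell)$.

In both regimes, $\liminf G^{\rm conv}/F\ge1-O(1/q)$. Now let $q\to\infty$.

*Upper bounds.* If $h\le\ell$, then $G^{\rm box}\le h\le F/\ln2$. If $h/\ell\to0$, then $G^{\rm box}\le h=(1+o(1))F$. It remains to treat $h>\ell$. Fix $\delta\in(0,1/2)$, and put $\sigma=1+\ln S$ and $d=\lfloor\sigma/(4\ell)\rfloor$.

If $d=0$, use the root alone. For a point $\hat x$ of cost $v$ in its relaxation, take $\tau=v/\delta$. Since $\sum_ia_{ijk}y^k_{ij}\le v$, Markov's inequality gives the hypothesis of Proposition 3.8. Moreover, $n\tau/v=\Lambda\sigma/\delta\le4\Lambda\ell/\delta$.

If $d\ge1$, take $\tau=hL_0/d$ and build the following tree. A node with bounds $l\le x\le u$ is a leaf if $\sum_il_i=d\tau$, or if all $u_i$ are finite. Otherwise, take the first $i$ with $u_i=\infty$ and branch on $x_i\le l_i+\tau$ or $x_i\ge l_i+\tau$. A path ends after $d$ upward or $n$ downward branches, so there are $\binom{n+d}d$ leaves. Since $d\ge\sigma/(8\ell)$, we have $n/d\le8\Lambda\ell$, and

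$$\ln\binom{n+d}d\le d\ln\big(e(1+8\Lambda\ell)\big)\le2d\ell\le\sigma/2\le\ln S.$$

A leaf of the first kind has bound at least $hL_0\ge v^*$. At a leaf of the second kind, every point $\hat x$ of the relaxation satisfies $u_i\le\hat x_i+\tau$, so Proposition 3.8 applies. Its cost $v$ is at least $L_0$, and hence $n\tau/v\le nh/d\le8\Lambda\ell h$.

In both cases, take $K$ to be the set of scenarios whose hulls contain $\hat x$, so that the rounded point is feasible for (CCP). With $\theta=\ln(1+h/\ell)/(1-2\delta)$, we obtain

$$G^{\rm box}\le1+\frac1\delta+\frac{\ln(1+h/\ell)}{1-2\delta}\Big(1+\ln\Big(1+\frac{8\Lambda\ell h}\delta\Big)\Big)+\ell.$$

For $\ell<h\le\Lambda$ and $\delta=1/4$, this is $O(F)$. If $h=\Lambda^{o(1)}$ and $h/\ell\to\infty$, it is $(1+o(1))F/(1-2\delta)$. Letting $\delta\to0$ completes the proof. ∎

## 4. Variants and enhancements.

### 4.1. Arbitrarily many scenarios.

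When scenarios are sampled, $h$ can grow while the system stays fixed. The gap then remains bounded, because the service rates do not depend on the scenario. The proof selects one random set of slots that works for all demands at once. Union bounds over all demands play a similar role in semi-oblivious routing [16].

**THEOREM 4.1.** *Every instance of BIN with $m\ge2$ customers satisfies $v^*=O(\log^2m)\,L_0$, regardless of $n$, $h$, and $\alpha$. For all large $m$, there is an instance with at most $m$ customers on which every cover with at most $e^{\sqrt m}$ cells satisfies $v^*=\Omega(\log^2m)\,L(\mathcal B)$.*

*Proof.* For the lower bound, use Theorem 3.9(i) with $n=\lfloor m^{4/5}\rfloor$, $h=\lfloor m^{1/5}\rfloor$, and $S=\lfloor e^{\sqrt m}\rfloor$. The instances in its proof have at most $nh\le m$ customers.

For the upper bound, let $\hat x$ be feasible for the root relaxation, and consider only the scenarios whose hulls contain it. Rescale so that $\sum_i\hat x_i=1$.

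Call an active customer $j$ *cheap* in scenario $k$ if $\min_ia_{ijk}\le1/m$. For each $j$, buy the cheapest capacity serving its largest cheap demand. This costs at most 1 in total and serves every customer whenever it is cheap.

For the other customers, use slots $(i,a)$ with sizes $a\in[1/m,2]$. Let $\nu$ be the measure giving mass $\hat x_i/a$ to the slots on $i$ of size at least $a$. Its total mass is $m$. Draw a Poisson process of intensity $\theta\nu$, where $\theta=8\ln(20em^2)$. The expected total size of the slots is $\theta(1+\ln2m)$.

Let $E_{jk}$ be the set of slots on eligible resources with $a\ge a_{ijk}$. For any set $J$ of active customers that are not cheap in scenario $k$, (3.2) gives

$$\nu\Big(\bigcup_{j\in J}E_{jk}\Big)=\sum_i\max_{j\in J:\,a_{ijk}\le2}\frac{\hat x_i}{a_{ijk}}\ge\sum_{j\in J}\ \sum_{i:\,a_{ijk}\le2}y^k_{ij}\ge\frac{|J|}2.$$

Here an empty maximum is zero, and the last step is Markov's inequality.

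For fixed $j$, the sets $E_{jk}$ are nested, because $a_{ijk}$ is nondecreasing in $\lambda_{jk}$. Group them by the value of $\lfloor4\nu(E_{jk})\rfloor$, and replace each by the smallest set in its group. This removes mass at most $1/4$ from each set, and leaves at most $m(4m+1)\le5m^2$ sets overall. The unions with $|J|=t$ now have mass at least $t/4$, and there are at most $(5m^2)^t$ of them over all scenarios.

A Poisson variable $Z$ with mean at least $\theta t/4$ satisfies $\Pr(Z<t)\le e^t\,\mathbb Ee^{-Z}\le e^{t-\theta t/8}$. Some union therefore receives fewer than $|J|$ slots with probability at most $\sum_{t\ge1}4^{-t}=1/3$. With probability at least $1/2$, the total size is at most $2\theta(1+\ln2m)$.

There is thus an outcome of cost $O(\log^2m)$ in which Hall's condition holds in every scenario. In each scenario, the customers that are not cheap can then be matched to distinct slots that fit them. ∎

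### 4.2. General integer recourse.

In INT a demand may be split among resources, and the loss caused by different demand sizes disappears. We need a Chernoff bound. Let $Z=\sum_e\phi_eZ_e$, where $\phi_e\in[0,1]$, the $Z_e$ are independent Poisson variables, and $\mathbb EZ\ge\theta\ge1$. By concavity, $1-\theta^{-\phi_e}\ge\phi_e(1-1/\theta)$. Therefore

$$\Pr(Z<1)\le\theta\,\mathbb E\theta^{-Z}\le\theta e^{1-\theta}.\tag{4.1}$$

**THEOREM 4.2.** *As $h\to\infty$, every instance of INT with at most $h$ scenarios satisfies $v^*\le(1+o(1))(\ln h)L_0$. If also $\Lambda\ge h^4$, the analogues of $G^{\rm conv}$ and $G^{\rm box}$ for INT both equal $(1+o(1))\ln h$.*

*Proof.* For the lower bound, take $T=1$, $b_1=1$, and $N=h$. For each fixed $q$, condition (3.3) holds eventually. The instance has unit demands and rates in $\{0,1\}$, so its INT and BIN sets coincide. Apply (3.4) and let $q\to\infty$.

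For the upper bound, let $\hat x$ be feasible for the root relaxation. Independently for each resource $i$, buy a Poisson number of units with mean $\theta\hat x_i$.

Fix a scenario whose hull contains $\hat x$, and put $\phi_{ij}=\min\{1,\mu_{ij}/\lambda_{jk}\}$. An integer allocation serves $j$ exactly when $\sum_i\phi_{ij}y_{ij}\ge1$. Averaging integer solutions gives a $y$ that satisfies these inequalities and $\sum_jy_{ij}\le\hat x_i$. Give each unit of resource $i$ independently to at most one customer, choosing $j$ with probability $y_{ij}/\hat x_i$. By (4.1), customer $j$ is unserved with probability at most $\theta e^{1-\theta}$.

Serving $j$ separately costs at most $\sum_ic_iy_{ij}$, since $y$ is an average of integer solutions. These costs sum to at most $c\hat x$. The expected total cost over all selected scenarios is thus at most $(\theta+h\theta e^{1-\theta})\,c\hat x$. Take $\theta=\ln h+2\ln\ln h$. ∎

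### 4.3. An extended formulation.

The lower bound for BIN depends on convexifying in the space of $x$. We show that a small extension of this space gives a stronger guarantee. The formulation adapts the machine activation relaxation of Khuller, Li, and Saha [9] to several scenarios and capacity levels.

We return to the original units. Let $t$ range over $0,\dots,\lceil\log_2U\rceil$, where $U=\max_{i,k}\sum_ja_{ijk}$. The first-stage variable $u_{it}\ge0$ represents activating resource $i$ at level $2^t$. Let $R_k$ be the set of $u$ for which there are $y_{ijt}\ge0$, defined only when $a_{ijk}\le2^t$, with

$$\sum_{i,t}y_{ijt}=1,\qquad y_{ijt}\le u_{it},\qquad\sum_ja_{ijk}y_{ijt}\le2^tu_{it}.$$

Define

$$L^+=\min\Big\{\frac12\sum_{i,t}c_i2^tu_{it}:\ u\ge0,\ \sum_{k:\,u\in R_k}p_k\ge1-\alpha\Big\}.$$

This problem has polynomial size and continuous recourse, which is the setting of [12]. For $\alpha=0$, it is a linear program.

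**PROPOSITION 4.3.** *Every instance of BIN satisfies $L^+\le v^*\le6(1+\ln h)L^+$.*

*Proof.* Round each positive coordinate of an integer optimal solution up to a power of two, and set the corresponding $u_{it}$ to 1. This shows $L^+\le v^*$.

Conversely, let $u$ be optimal and put $\theta=1+\ln h$. Independently for each $(i,t)$, open a Poisson number of machines with mean $\theta u_{it}$. In a selected scenario, assign the fraction $y_{ijt}/u_{it}\le1$ of customer $j$ to each such machine. Each machine has fractional load at most $2^t$. By (4.1), a customer has total fraction below 1 with probability at most $\theta/h$.

By (R), the other customers can be assigned with load at most $2^{t+1}$ per machine. This capacity has expected cost $4\theta L^+$. Serving all customers of a selected scenario separately costs at most $2L^+$, so serving the exceptional customers of all these scenarios has expected cost at most $2\theta L^+$. ∎

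For $\alpha=0$ and $h=\lceil\ln n\rceil$, a single linear program is therefore always within a factor $O(\log\log n)$ of the optimum. By Theorem 3.9, the best cover with $e^{\sqrt n}$ cells can be off by a factor $\Omega(\log n)$.

## 5. Conclusions and future work.

For the binary resource planning model with $2\le h\le\Lambda$, we determined, up to absolute constants, the worst-case gap left by scenario convexification and a tree of given size. General disjunctions in the first-stage space do not improve its order, and they do not improve its leading constant in the two regimes of Theorem 3.9(ii). These are worst-case statements, and they are compatible with the small gaps observed in [11]. They do not apply to methods that extend the first-stage space, use nonconvex cuts, or solve several scenarios jointly, as the hybrid method DEC+ of [11] does.

We have not determined the leading constant when $h=\Theta(\ln\Lambda)$ or $h=\Lambda^{\Theta(1)}$, nor the constant in Theorem 4.1. It is also open whether convex covers can beat coordinate trees by more than a constant factor in the worst case when $h$ is much larger than $\Lambda$. Finally, it would be useful to test the variables $u_{it}$ within a decomposition code.
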